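# Influence Maximization on Trees When Negative Opinions Propagate: The Cost of Near-Optimal Seeds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen et al. (2011) extended the independent cascade model with negative opinions, governed by a quality factor $q$. They showed that the greedy ratio $1-1/e$ and efficient influence computation on trees both survive the extension. Without negative opinions, trees also admit a fully polynomial-time approximation scheme for seed selection. We show that this scheme does not survive, and we determine what replaces it.

Let $\tau=1/\ln(1/q)$ and assume the Exponential Time Hypothesis. For every fixed rational $q\in(0,1)$, finding a $(1-\epsilon)$-approximate seed set on a tree takes time $\exp(\Theta(\tau\ln^2(1/\epsilon)))$, up to factors polynomial in $1/\epsilon$ and the input length $|I|$. When $q$ is part of the input, time $|I|^{O(\epsilon^{-\gamma})}$ is achievable for every $\gamma>1/3$ and for no $\gamma<1/3$. The lower bounds hold on in-arborescences with nonuniform edge probabilities. The algorithms are unconditional and work on all trees, with edges in either or both directions.

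**keywords:** influence maximization; negative opinions; arborescences; approximation schemes; Exponential Time Hypothesis

## 1 Introduction

A viral marketing campaign gives a product to $k$ seed users and relies on them to influence others. In the *independent cascade model with negative opinions* (IC-N) of Chen et al. [4], a user who tries the product likes it only with probability $q$, the *quality factor*. Disappointed users spread a negative opinion. The goal is to maximize the expected number of positive users. The case $q=1$ is the independent cascade (IC) model of Kempe, Kleinberg and Tardos [10].

The results of [4] suggest that negative opinions cost little computationally. The objective remains submodular, so the greedy algorithm keeps its ratio of $1-1/e$. On arborescences the objective can still be computed exactly, by a dynamic program that tracks the step at which each node is activated.

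For IC, much more than $1-1/e$ is possible on trees: Bharathi, Kempe and Salek [1] gave a fully polynomial-time approximation scheme (FPTAS). It is therefore natural to ask how far the guarantee of [4] can be improved on trees. Tracking activation steps costs only a polynomial factor when evaluating a seed set. We show that it costs more than any polynomial when choosing one.

Write $\tau=1/\ln(1/q)$, which is about $1/(1-q)$ for $q$ near 1, and let $|I|$ be the input length. Our lower bounds concern deterministic algorithms and, unless stated otherwise, assume the Exponential Time Hypothesis (ETH).

First, we consider a fixed rational quality factor $q\in(0,1)$. There is an absolute constant $c_0>0$ such that no algorithm finds a $(1-\epsilon)$-approximation on in-arborescences in time
$$(|I|/\epsilon)^{O(1)}\exp\big(c_0\,\tau\ln^2(1/\epsilon)\big)$$
(Theorem 3.1). Thus any fixed positive defect rate, however small, rules out an FPTAS.

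Second, we let $q$ be part of the input. An FPTAS would then imply P = NP. Under ETH, time $|I|^{O(\epsilon^{-\gamma})}$ is impossible for every $\gamma<1/3$ (Theorem 3.2).

Third, we match both bounds on arbitrary trees. One algorithm, with two settings of its parameters, runs in time
$$(|I|/\epsilon)^{O(1)}\exp\big(O(\tau\ln^2(1/\epsilon))\big)\qquad\text{or}\qquad |I|^{O(1)}\,n^{O(\epsilon^{-1/3}\ln(1/\epsilon))},$$
where $n$ is the number of nodes (Theorem 4.1). So the first lower bound is tight up to the absolute constant, and the exponent $1/3$ in the second is exact. On instances with $\tau\le\epsilon^{-a}$, the exact exponent is $\min\{a,1/3\}$ (Corollary 4.1).

**1.1 Related work** On general graphs, $1-1/e$ is the best polynomial-time ratio for IC unless P = NP [10]. Lu, Zhang and Wu [12] proved that IC influence maximization is NP-hard on in-arborescences, as conjectured in [1]. Their reduction is from Subset Sum and is compatible with an FPTAS. Liu and Tao [11] recently gave an FPTAS for IC on in-arborescences and an exact algorithm on out-arborescences. Požar [14] runs the exact greedy algorithm for IC in linear time for fixed budget and treewidth. These results all concern $q=1$. For $q<1$ we know of no earlier approximation scheme on trees, and no earlier lower bound for such schemes.

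The IC-N objective is a case of distance-based influence with exponential decay, for which Cohen et al. [5] give scalable greedy algorithms. Our lower bounds apply to that model as well.

Several of our tools have precedents. Packing many constraints into the digits of a few bin loads is familiar from lower bounds for bin packing [2, 9]. Chen, Tao and Verschae [3] combine gap satisfiability with strict convexity around target loads to obtain the exponent $1/2$ for norm-minimizing load balancing. We use the same combination, and the new work in Section 3 is to realize it by a cascade in which every node may be seeded. In Section 4 we round both a vector and the linear functional applied to it, so that the two errors multiply. This is the principle behind Dudley's approximation of convex bodies [7].

## 2 Independent Cascade Model with Negative Opinions on Trees

An influence graph $G=(V,E,p)$ is a directed graph with a probability $p(e)$ on each edge. Seeds are active at step 0. A newly active node has one chance to activate each inactive out-neighbor in the next step, and simultaneous attempts are made in random order. A seed, or a node activated by a positive node, becomes positive with probability $q$ and negative otherwise. A node activated by a negative node becomes negative. The expected number of positive nodes for a seed set $S$ is $\sigma_G(S,q)$.

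We call $G$ a *tree* if its underlying simple undirected graph is a tree. Adjacent nodes may be joined in one or both directions, and we regard a missing direction as an edge of probability 0. An *in-arborescence* is a tree whose edges all point toward a root. An instance $I$ consists of a tree with rational probabilities, a rational $q\in(0,1)$, and a budget $1\le k\le n=|V|$.

**2.1 Properties of the model** Declare each edge $e$ *live* independently with probability $p(e)$. Let $d(S,v)$ be the distance from $S$ to $v$ along live edges, and set $q^\infty=0$. We use two results of [4].

- By Lemmas 2.1 and 2.2 there, $\sigma_G(S,q)=q f(S)$, where
$$f(S)=\sum_{v\in V}\mathrm E\big[q^{d(S,v)}\big].$$
By the proof of Theorem 2.1 there, each summand is monotone and submodular in $S$.
- By Lemma 4.2 there, the distribution of $d(S,v)$ in an in-arborescence can be computed in polynomial time.

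The second fact extends to trees, because $d(S,v)$ depends only on the edges pointing toward $v$. We can also condition on a given path being live, by setting its probabilities to 1.

We work with $f$ throughout and write $\mathrm{OPT}=\max_{|S|=k}f(S)$.

LEMMA 2.1. *Given a set $S$ with $|S|\ge k$ in a tree, one can find in polynomial time a subset $S'$ of size $k$ with $f(S')\ge k f(S)/|S|$.*

*Proof.* Submodularity gives $\sum_{v\in S}(f(S)-f(S\setminus\{v\}))\le f(S)$. Hence deleting the node of least marginal value does not decrease $f(S)/|S|$. Repeat until $k$ nodes remain. □

**2.2 Complexity assumptions** A *bounded formula* is a CNF formula with at most three literals per clause in which every variable occurs at least once and at most $\Delta$ times. Here $\Delta$ is a sufficiently large absolute constant. We use two standard facts.

- By the sparsification lemma [8] and the usual splitting of variables, ETH implies that for some $c_1>0$ no algorithm decides satisfiability of bounded formulas with $m$ clauses in time $O(2^{c_1m})$. The problem is also NP-hard.
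- By Dinur's quasi-linear PCP [7] and expander replacement [13], there are a constant $\eta>0$ and a polynomial-time map from 3-CNF formulas with $m_0$ clauses to bounded formulas with $m\le m_0(\log m_0)^{O(1)}$ clauses, with the following properties. Satisfiable formulas stay satisfiable. In the image of an unsatisfiable formula, every assignment violates at least $\eta m$ clauses.

## 3 Lower Bounds on In-Arborescences

The reduction uses the steps at which influence can arrive at one node as the bins of a load balancing problem.

A *load instance* has $N$ items, $M\le N$ columns, and a weight bound $B$. Each item has between one and three *options*. An option $o$ has a column $c_o\in\{1,\dots,M\}$ and an integer weight $1\le w_o\le B$. Column $c$ has an integer target $0\le z_c\le B$. A *selection* picks one option for each item. The *load* of a column is the total selected weight in it, and the column is *wrong* if its load differs from its target.

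LEMMA 3.1. *Let $\beta=2^{\Delta+2}$. From a bounded formula with $m$ clauses and an integer $\ell\ge1$, one can construct in time polynomial in $m$ and $\ell$ a load instance with $N\le7m$, $M\le\lceil4m/\ell\rceil$ and $B=\beta^\ell$ such that:*

*(a) if the formula is satisfiable, some selection has no wrong column;*

*(b) if every assignment violates at least $u$ clauses, every selection has at least $u/(\Delta\ell)$ wrong columns.*

*Proof.* First let $\ell=1$. Create a column for each variable and each clause. Number the occurrences of a variable $x$ by $0,\dots,n_x-1$. Column $x$ has target $2^{n_x}$, and each clause column has target 4. There are three kinds of items.

- Occurrence $j$ of $x$ either *stays*, placing weight $2^j$ in column $x$, or *leaves*, placing weight 1 in the column of its clause.
- Variable $x$ chooses a truth value and places weight $1+\sum_{j\in J}2^j$ in column $x$, where $J$ is the set of its occurrences made true.
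- Each clause places weight 1, 2 or 3 in its own column.

Column $x$ meets its target exactly when the set of leaving occurrences is $J$. A clause item can bring its column to the target exactly when at least one occurrence has arrived there. This proves (a).

For (b), take the assignment chosen by the variable items. A violated clause either has a wrong column or has received a false occurrence, whose variable then has a wrong column. Each wrong column accounts for at most $\Delta$ violated clauses.

For general $\ell$, merge the columns in blocks of at most $\ell$. Multiply the weights and the target of the $j$th column of a block by $\beta^{j-1}$. All original loads and targets are less than $\beta$, so there are no carries. A merged column is therefore wrong exactly when one of its original columns is wrong. □

**The construction.** Fix a load instance and $q\in(0,1)$. Write $\langle j\rangle=1+q+\dots+q^{j-1}$ and $\bar z_c=z_1+\dots+z_c$. Put
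$$L=2M+2,\qquad h=\frac{q^{4M+2}}{2^{12}B^3N},\qquad \kappa=hBN.$$
Let $\mu_c=(1-q)q^{3M+3+c}$ for $c<M$, and let $\mu_M=q^{4M+3}$. Then
$$\sum_{c'\ge c}\mu_{c'}=q^{3M+3+c}.\tag{3.1}$$
For each option $o$, define
$$\pi_o=\frac{1-e^{-hw_o}}{8hB},\qquad \theta_o=\langle M\rangle\,hw_o\sum_{c\ge c_o}\mu_ce^{-h\bar z_c},$$
and define $y_o$ by
$$y_o\langle M+c_o\rangle+\pi_oq^{M+c_o}=\langle M\rangle/2-\theta_oq^{-L}.\tag{3.2}$$

Since $hB\le1$, we have $1/(16B)\le\pi_o\le1/8$. Also $0\le\theta_o\le\langle M\rangle hB\le\kappa$ and $\theta_oq^{-L}\le\langle M\rangle/8$. So $y_o\langle M+c_o\rangle$ lies between $\langle M\rangle/4$ and $\langle M\rangle/2$. As $\langle M\rangle\le\langle M+c_o\rangle\le2\langle M\rangle$, we get $1/8\le y_o\le1/2$. In particular, $y_o$ and $\pi_o/y_o$ are probabilities.

The in-arborescence consists of the following parts.

- The *stem* is a directed path of $M$ nodes, starting at a node $r$, with all probabilities 1.
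- Each item $i$ has a node $r_i$, with an edge to $r$ of probability $8hB$.
- Each option $o$ of item $i$ has a directed path of $L+M+c_o$ nodes. Its first node $s_o$ is called a *source*. The edge leaving its $L$th node has probability $y_o$, and its other edges have probability 1. Its last node has an edge to $r_i$ of probability $\pi_o/y_o$.

*Gadget* $i$ consists of $r_i$ and the paths of the options of item $i$. The tree has $n=O(NM)$ nodes, and the budget is $k=N$.

Let $f_i$ be the part of $f$ contributed by the nodes of gadget $i$, and let $f_0$ be the part contributed by the stem. Put $a_j=\langle j\rangle+q^j\langle M\rangle/2$ and $A=a_L$. By (3.2),
$$f_i(\{s_o\})=A-\theta_o.\tag{3.3}$$

LEMMA 3.2. *Every optimal seed set consists of exactly one source from each gadget.*

*Proof.* Note that $16\kappa=q^{4M+2}/(256B^2)$. Every gadget node $v$ satisfies $f_0(\{v\})\le8hB\langle M\rangle\le8\kappa$.

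First let $v$ be a node that is not a source. We have
$$a_{j+1}-a_j=q^j\big(1-(1-q^M)/2\big)\ge q^j/2,$$
so $a_j\le A-q^{L-1}/2\le A-16\kappa$ for all $j<L$. If $v$ is among the first $L$ nodes of an option path, its value within its gadget is at most $a_j$ for some $j<L$, by (3.2). Any other gadget node reaches at most $2M+1=L-1$ nodes of its gadget, so its value there is at most $\langle L-1\rangle\le a_{L-1}$. A stem node has value at most $\langle M\rangle\le a_{L-1}$. In all cases $f(\{v\})\le A-8\kappa$.

Next let $s_o$ and $s_{o'}$ be distinct sources of gadget $i$. They reach $r_i$ independently, with probabilities $\pi_o$ and $\pi_{o'}$, along paths of length at most $4M+2$. Hence
$$f_i(\{s_o,s_{o'}\})-f_i(\{s_{o'}\})\le A-\pi_o\pi_{o'}q^{4M+2}\le A-16\kappa.$$
Including the stem, the marginal value of $s_o$ given $s_{o'}$ is at most $A-8\kappa$.

A set of $N$ seeds that is not of the stated form contains a non-source or two sources of one gadget. By submodularity, we can remove a seed from it at a loss of at most $A-8\kappa$. Some gadget is then empty, and by (3.3) adding one of its sources gains at least $A-\kappa$. So the set was not optimal. □

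Optimal seed sets thus correspond to selections. The small losses $\theta_o$ were chosen to cancel the first-order behavior of the stem at the target loads. What remains is a quadratic penalty for missing them.

LEMMA 3.3. *Let $Z\ge1$ be an integer, and let*
$$\epsilon_0=\frac{Z(1-q)q^{12M+7}}{2^{33}B^6N^3}.$$
*One call to a $(1-\epsilon_0)$-approximation algorithm, on an in-arborescence with $O(NM)$ nodes and quality factor $q$, distinguishes the following cases: (i) some selection has no wrong column; (ii) every selection has at least $Z$ wrong columns. The remaining work is polynomial in $N$, $\log B$ and the bit length of $q$.*

*Proof.* We may assume $Z\le M$. Let $S$ be the set of sources of a selection, and let $x_c$ be the total load of columns $1,\dots,c$. A source $s_o$ reaches $r$ with probability $8hB\pi_o=1-e^{-hw_o}$, along a path of length $3M+3+c_o$. These events are independent for different items. Therefore
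$$\Pr[d(S,r)\le3M+3+c]=1-e^{-hx_c},$$
and (3.1) gives $f_0(S)=\langle M\rangle\sum_c\mu_c(1-e^{-hx_c})$.

The sum of $\theta_o$ over the selected options is $\langle M\rangle\sum_c\mu_c\,hx_ce^{-h\bar z_c}$. With (3.3), this yields
$$f(S)=NA+\langle M\rangle\sum_c\mu_c\,\phi_c(x_c),\qquad \phi_c(x)=1-e^{-hx}-hxe^{-h\bar z_c}.$$
Both $x_c$ and $\bar z_c$ lie in $[0,NB]$. On this interval $\phi_c''\le-h^2/e$, because $hNB\le1$. Moreover $\phi_c'(\bar z_c)=0$. Hence
$$\phi_c(x_c)\le\phi_c(\bar z_c)-h^2(x_c-\bar z_c)^2/6.$$

Let $\Phi=NA+\langle M\rangle\sum_c\mu_c\phi_c(\bar z_c)$. Since $0\le\phi_c(\bar z_c)\le1$ and $1\le A\le4.5\langle M\rangle$, we have $1\le\Phi\le6N\langle M\rangle$.

In case (i), $\mathrm{OPT}\ge\Phi$. In case (ii), each wrong column $c$ forces $x_c\ne\bar z_c$ or $x_{c-1}\ne\bar z_{c-1}$, where $x_0=\bar z_0=0$. So at least $Z/2$ of the integers $x_c-\bar z_c$ are nonzero. Using Lemma 3.2 and $\mu_c\ge(1-q)q^{4M+3}$, we obtain
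$$\frac{\Phi-\mathrm{OPT}}{\Phi}\ge\frac{Z(1-q)q^{4M+3}h^2}{72N}\ge4\epsilon_0.$$

Finally, replace each edge probability by a rational number in $[0,1]$ within $\epsilon_0/n^2$ of it. These numbers can be computed in polynomial time. Coupling the two live-edge graphs shows that every value of $f$ changes by at most $\epsilon_0\le\epsilon_0\Phi$. The returned seed set then has value at least $(1-2\epsilon_0)\Phi$ in case (i), and at most $(1-3\epsilon_0)\Phi$ in case (ii). We evaluate it exactly and compare it with a sufficiently accurate approximation of $\Phi$. □

Two choices of the block length $\ell$ give the two lower bounds.

THEOREM 3.1. *Assume ETH. There is an absolute constant $c_0>0$ such that, for every fixed rational $q\in(0,1)$, no algorithm finds a $(1-\epsilon)$-approximate seed set on in-arborescences with quality factor $q$ in time $(|I|/\epsilon)^{O(1)}\exp(c_0\tau\ln^2(1/\epsilon))$. In particular, there is no FPTAS.*

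*Proof.* Given a bounded formula with $m$ clauses, apply Lemma 3.1 with $\ell=\lceil\sqrt{m/\tau}\,\rceil$ and Lemma 3.3 with $Z=1$. Then $M\le4\sqrt{m\tau}+1$, and
$$\ln(1/\epsilon_0)=\frac{12M+7}{\tau}+6\ell\ln\beta+\ln\frac{2^{33}N^3}{1-q}\le C\sqrt{m/\tau}$$
for an absolute constant $C$, once $m$ is large in terms of $q$. The instance has length polynomial in $m$. The assumed algorithm would therefore decide satisfiability in time $2^{O(\sqrt m)}\exp(c_0C^2m)$. This contradicts ETH when $c_0C^2<c_1\ln2$. □

THEOREM 3.2. *Consider in-arborescences with $q$ as part of the input.*

*(a) There is no FPTAS unless P = NP.*

*(b) Assume ETH, and let $0<\gamma<\min\{a,1/3\}$. No algorithm finds a $(1-\epsilon)$-approximate seed set in time $|I|^{O(\epsilon^{-\gamma})}$, even on instances with $\tau\le\epsilon^{-a}$.*

*Proof.* For a bounded formula with $m\ge2$ clauses, take $\ell=1$ and $q=1-1/m$. Then $\tau\le m$, $B=O(1)$ and $q^{12M+7}=\Omega(1)$. Hence $\epsilon_0=\Omega(Z/m^4)$. Taking $Z=1$ proves (a).

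For (b), start from a 3-CNF formula with $m_0$ clauses and apply the gap reduction of Section 2.2. We may now take $Z=\lceil\eta m/\Delta\rceil$, so $\epsilon_0=\Omega(m^{-3})$. Choose a rational $a'$ with $\gamma<a'\le\min\{a,1/3\}$, and put $\epsilon=\min\{\epsilon_0,1/\lceil m^{1/a'}\rceil\}$. Then $\tau\le\epsilon^{-a}$ and $1/\epsilon=O(m^{1/a'})$. The assumed algorithm would decide satisfiability in time $\exp(O(m^{\gamma/a'}\log m))=2^{o(m_0)}$. □

**Remark** On a tree, the MIA model of [4] with influence threshold 0 coincides with IC-N. Both theorems therefore also limit the approximation of the MIA objective at that threshold.

## 4 Matching Algorithms for Trees

Let $G$ be any tree with $n\ge2$, and let $\lambda=\mathrm{OPT}/k$. Assume that $1/\epsilon$ is an integer greater than 29. We obtain the ratio $1-29\epsilon$ and rescale $\epsilon$ at the end. The algorithm has two parameters, an integer $s\ge1$ and a rational $\delta\in(0,1]$, which satisfy
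$$\delta^2\le\epsilon s.\tag{4.1}$$

The algorithm keeps a short list of partial solutions for each subtree. Rounding to accuracy $\delta$ will cost about $\delta^2\lambda$, and we will pay this cost only about once per $s$ seeds. The relative loss is then about $\delta^2/s$, while the running time is roughly $n^{s+1/\delta}$. Balancing these quantities gives the exponent $1/3$.

Root $G$ arbitrarily, ignoring edge directions, and let $G_v$ be the node set of the subtree at $v$. We first seed a few nodes in order to limit the influence of all others.

LEMMA 4.1. *One can find in polynomial time a set $H$ with $|H|\le\epsilon k$ such that, for every component $C$ of $G-H$ and every $x\in C$,*
$$\sum_{v\in C}\mathrm E[q^{d(x,v)}]\le2\lambda/\epsilon.$$

*Proof.* The greedy algorithm estimates $\lambda$ within a factor of 2, so we can compute $\Lambda\in[\lambda/\epsilon,2\lambda/\epsilon]$. Start with $H=\emptyset$ and visit the nodes from the leaves upward. At node $y$, let $C$ be the component of $y$ in $G_y\setminus H$. Add $y$ to $H$ if the displayed sum exceeds $\Lambda$ for some $x\in C$.

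Each final component passed the test at its top node, which gives the inequality. The sets $C$ that caused additions are disjoint. Seeding the witnesses $x$ of $\min\{|H|,k\}$ of them shows that $\min\{|H|,k\}\Lambda\le k\lambda$. Hence $|H|\le\epsilon k$. □

**Pieces and gates.** Let $b$ be a node with children $v_1,\dots,v_j$. The sets $G_{v_i}$ and $G_{v_1}\cup\dots\cup G_{v_i}$, for $i\le j$, are called *pieces* with *gate* $b$. There are at most $2n$ pieces, and they have the following properties.

- Any two pieces are nested or disjoint.
- Every path between a piece and its complement contains the gate.
- A piece that contains the gate of $P$ contains $P$.
- Each piece, and also $V$, is a single node, a piece together with its gate, or a disjoint union of two pieces.

Fix a piece $P$ with gate $b$. Let $\ell_v$ be the length of the tree path from $b$ to $v$, and let $R_v$ be the event that this path is live in the direction of $v$. For $X\subseteq P$, $Y\subseteq V\setminus P$ and $t\ge0$, define
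$$u^1_t(X)=\sum_{v\in P}q^{\ell_v}\Pr[R_v,\ d(X,v)>\ell_v+t],\qquad w^1_t(Y)=\Pr[d(Y,b)>t],$$
$$u^2_t(X)=\Pr[d(X,b)>t],\qquad w^2_t(Y)=\sum_{v\notin P}q^{\ell_v}\Pr[R_v,\ d(Y,v)>\ell_v+t].$$
These four sequences are nonnegative, nonincreasing in $t$, and constant for $t\ge n$. By Section 2.1 they can be computed in polynomial time. Also put
$$\mathrm{in}(X)=\sum_{v\in P}\mathrm E[q^{d(X\cup\{b\},v)}],\qquad \mathrm{out}(Y)=\sum_{v\notin P}\mathrm E[q^{d(Y\cup\{b\},v)}].$$
Let $D(X,Y)=f(X\cup Y\cup\{b\})-f(X\cup Y)$ be the gain from seeding the gate.

LEMMA 4.2. *With $g_t=u^1_t(X)w^1_t(Y)+u^2_t(X)w^2_t(Y)$, we have*
$$f(X\cup Y)=\mathrm{in}(X)+\mathrm{out}(Y)-D(X,Y),\qquad D(X,Y)=\sum_{t\ge0}(1-q)q^tg_t.$$
*If $H\subseteq X\cup Y$, then $g_0\le2\lambda/\epsilon$.*

*Proof.* Once $b$ is a seed, seeds on one side of it are irrelevant to the other side. This gives the first identity.

Let $S=X\cup Y$. Seeding $b$ helps $v$ only on the event $R_v$. On that event the gain is
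$$\max\{0,\,q^{\ell_v}-q^{d(S,v)}\}=q^{\ell_v}\sum_{t\ge0}(1-q)q^t\,\mathbf 1[d(S,v)>\ell_v+t].$$
So it suffices to show that
$$g_t=\sum_{v\in V}q^{\ell_v}\Pr[R_v,\ d(S,v)>\ell_v+t].\tag{4.2}$$

For $v\in P$, on $R_v$ we have $d(Y,v)=d(Y,b)+\ell_v$. The variable $d(Y,b)$ depends only on edges with both ends outside $P$. The event $R_v$ and the variable $d(X,v)$ depend only on the other edges. Thus the nodes of $P$ contribute $u^1_tw^1_t$ to the right side of (4.2). Symmetrically, the nodes outside $P$ contribute $u^2_tw^2_t$.

Now suppose $H\subseteq S$. If the path from $b$ to $v$, including its ends, meets $H$, then $R_v$ implies $d(S,v)\le\ell_v$, and $v$ contributes nothing to (4.2). Any remaining nodes lie in the component of $b$ in $G-H$, so Lemma 4.1 bounds their contribution. □

**Rounding and pruning.** Let $T$ be the smaller of $n$ and the least integer $t$ with $q^t\le\epsilon$. Thus $T\le\tau\ln(1/\epsilon)+1$. Put $\nu_t=(1-q)q^t$ for $t<T$ and $\nu_T=q^T$, so that $\sum_t\nu_t=1$. Define $\hat D(X,Y)=\sum_{t=0}^T\nu_tg_t$. Then
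$$D\le\hat D\le(1+2\epsilon)D.\tag{4.3}$$
Indeed, $\hat D=D$ if $T=n$. Otherwise $q^T\le\epsilon$, and the monotonicity of $g_t$ gives $0\le\hat D-D\le q^{T+1}g_T$ and $D\ge(1-q^{T+1})g_T$.

Let $z=(z_0,\dots,z_T)$ be one of the four sequences above. Its *rounding* $\tilde z$ has $\tilde z_t=0$ if $z_t\le\epsilon^2z_0$. Otherwise $\tilde z_t$ is the largest integer power of $1+\delta$ not exceeding $z_t$. Thus
$$0\le z_t-\tilde z_t\le\delta\tilde z_t+\epsilon^2z_0,\qquad z_0\le2\tilde z_0.\tag{4.4}$$

A nonzero $z_0$ is at most $n$. It is also at least $q^n$ times the smallest positive probability of a live-edge graph, and hence at least $2^{-|I|^{O(1)}}$. So $\tilde z_0$ has $|I|^{O(1)}/\delta$ possible values. Given $\tilde z_0$, the nonzero entries of $\tilde z$ lie among $K=O(\delta^{-1}\ln(1/\epsilon))$ consecutive powers of $1+\delta$.

Let $\mathcal N$ be the set of all nonincreasing sequences of this form. Such a sequence can be specified either entry by entry or by the multiplicity of each power. Therefore
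$$|\mathcal N|\le\frac{|I|^{O(1)}}{\delta}\min\big\{(K+1)^{T},\ (n+2)^K\big\}.\tag{4.5}$$

The *signature* of $X\subseteq P$ is $(|X|,\tilde u^1(X),\tilde u^2(X))$. Given a family $\mathcal C$ of subsets of $P$, we form $\mathrm{Prune}(\mathcal C)$ as follows. For each signature occurring in $\mathcal C$ and each pair $(\omega^1,\omega^2)\in\mathcal N^2$, keep one set $X\in\mathcal C$ of that signature that maximizes
$$\mathrm{in}(X)-\sum_{t=0}^T\nu_t\big(u^1_t(X)\omega^1_t+u^2_t(X)\omega^2_t\big).\tag{4.6}$$
At most $(n+1)|\mathcal N|^4$ sets are kept. Note that (4.6) uses the exact sequences $u^j(X)$. This is what makes the error quadratic in $\delta$.

LEMMA 4.3. *Let $X\in\mathcal C$ and $Y\subseteq V\setminus P$ satisfy $H\subseteq X\cup Y$ and $D(X,Y)\le\lambda$. Then some $X'\in\mathrm{Prune}(\mathcal C)$ has $|X'|=|X|$ and*
$$f(X'\cup Y)\ge f(X\cup Y)-14\epsilon s\lambda.$$

*Proof.* Let $X'$ be the set kept for the signature of $X$ and the pair $(\tilde w^1(Y),\tilde w^2(Y))$. By Lemma 4.2, (4.3) and the maximality of $X'$ in (4.6),
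$$\begin{aligned}
f(X\cup Y)-f(X'\cup Y)&\le2\epsilon\lambda+\big(\mathrm{in}(X)-\hat D(X,Y)\big)-\big(\mathrm{in}(X')-\hat D(X',Y)\big)\\
&\le2\epsilon\lambda+\sum_{t=0}^T\nu_t\sum_{j=1}^2\big(u^j_t(X')-u^j_t(X)\big)\big(w^j_t-\tilde w^j_t\big).
\end{aligned}$$
The sets $X$ and $X'$ have the same signature, so (4.4) gives
$$u^j_t(X')-u^j_t(X)\le\delta u^j_t(X)+2\epsilon^2u^j_0(X),\qquad 0\le w^j_t-\tilde w^j_t\le\delta w^j_t+\epsilon^2w^j_0.$$
Each product is therefore at most $\delta^2u^j_t(X)w^j_t+5\epsilon^2u^j_0(X)w^j_0$. The loss is at most
$$2\epsilon\lambda+\delta^2\hat D(X,Y)+5\epsilon^2g_0\le(12\epsilon+2\delta^2)\lambda,$$
and (4.1) completes the proof. □

**Algorithm 1** TreeSeeds$(G,q,k,\epsilon,s,\delta)$

1. Compute $H$ by Lemma 4.1.
2. For each piece $P$ in order of increasing size, and finally for $P=V$:
   - Let $\mathcal C(P)$ consist of all sets $X_1\cup X_2\cup W$ that contain $H\cap P$. Here $W\subseteq P$ has at most $2s$ nodes, and each $X_i$ is empty or belongs to $\mathcal L(Q_i)$ for some piece $Q_i\subsetneq P$.
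   - If $P\ne V$, set $\mathcal L(P)=\mathrm{Prune}(\mathcal C(P))$.
3. Among the sets $S\in\mathcal C(V)$ with $|S|\ge k$, select one that maximizes $f(S)/|S|$.
4. Reduce $S$ to $k$ nodes by Lemma 2.1 and output the result.

The lists may contain sets with more than $k$ nodes. This lets the analysis seed a gate whenever the hypothesis $D\le\lambda$ of Lemma 4.3 fails.

LEMMA 4.4. *Algorithm 1 outputs a set of value at least $(1-29\epsilon)\mathrm{OPT}$.*

*Proof.* Let $S$ initially be the union of $H$ and an optimal seed set. Then $|S|\ge k$ and
$$f(S)-\lambda|S|\ge-\epsilon k\lambda.\tag{4.7}$$

We visit the pieces in the order used by the algorithm, modify $S$, and declare some pieces *closed*. A seed is *loose* if it lies in no closed piece. On reaching a piece $P$ with gate $b$, we close it if it contains at least $s$ loose seeds or two maximal closed pieces. Otherwise we do nothing. Closing consists of two steps.

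1. If $f(S\cup\{b\})-f(S)>\lambda$, add $b$ to $S$.
2. Replace $S\cap P$ by the member of $\mathcal L(P)$ given by Lemma 4.3.

We show by induction that this process is well defined and that, just after $P$ is visited:

- $H\subseteq S$;
- $P$ contains fewer than $s$ loose seeds;
- $P$ contains at most one maximal closed piece $Q$, and $S\cap Q\in\mathcal L(Q)$.

After a piece $P'$ is visited, $S\cap P'$ stays unchanged until a superset of $P'$ is reached. This is because each piece visited in between is disjoint from $P'$ and has its gate outside $P'$. Now use the decomposition of $P$ into a single node, a piece and its gate, or two pieces. On reaching $P$, it contains at most two maximal closed pieces and at most $2s$ loose seeds. Hence $S\cap P\in\mathcal C(P)$.

If $P$ is not closed, the three claims hold. If it is closed, then after step 1 the gain from seeding $b$ is at most $\lambda$, so Lemma 4.3 applies. The claims then hold with $Q=P$, since every member of $\mathcal L(P)$ contains $H\cap P$. The same decomposition shows that the final set, which we call $S_{\rm fin}$, belongs to $\mathcal C(V)$.

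Next we count the closings. Step 2 preserves cardinality, so the number of seeds inside closed pieces never decreases. A closing with at least $s$ loose seeds raises this number by at least $s$. There are thus at most $|S_{\rm fin}|/s$ such closings. Each of them raises the number of maximal closed pieces by at most one, and every other closing lowers it by one. So there are at most $2|S_{\rm fin}|/s$ closings in total.

Step 1 never decreases $f(S)-\lambda|S|$, and step 2 decreases it by at most $14\epsilon s\lambda$. With (4.7) and $|S_{\rm fin}|\ge k$, we obtain
$$f(S_{\rm fin})\ge(1-29\epsilon)\lambda|S_{\rm fin}|.$$
The set selected by the algorithm has at least the same value per seed, and Lemma 2.1 completes the proof. □

**Running time.** Each family $\mathcal C(P)$ has $(n^s|\mathcal N|)^{O(1)}$ members, and pruning evaluates (4.6) at most $|\mathcal N|^2$ times for each member. We use two settings, both of which satisfy (4.1). In both, all numbers have bit length polynomial in $|I|/\epsilon$.

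- Take $s=1$ and $\delta=\epsilon$. The first bound in (4.5) gives $|\mathcal N|\le(|I|/\epsilon)^{O(1)}\exp(O(\tau\ln^2(1/\epsilon)))$.
- Take $s=\lceil\epsilon^{-1/3}\rceil$ and $\delta=1/s$. The second bound in (4.5) gives $n^s|\mathcal N|\le|I|^{O(1)}n^{O(\epsilon^{-1/3}\ln(1/\epsilon))}$.

Rescaling $\epsilon$ proves the following theorem.

THEOREM 4.1. *For every tree, rational $q\in(0,1)$ and $\epsilon\in(0,1/2]$, a $(1-\epsilon)$-approximate seed set in the IC-N model can be found deterministically within either of the time bounds*
$$(|I|/\epsilon)^{O(1)}\exp\big(O(\tau\ln^2(1/\epsilon))\big)\qquad\text{and}\qquad|I|^{O(1)}\,n^{O(\epsilon^{-1/3}\ln(1/\epsilon))}.$$
*All implied constants are absolute.*

Together with Theorem 3.2(b), this gives the exact exponent.

COROLLARY 4.1. *Fix $a,\gamma>0$, and consider tree instances with $\tau\le\epsilon^{-a}$. A $(1-\epsilon)$-approximation can be found in time $|I|^{O(\epsilon^{-\gamma})}$ if $\gamma>\min\{a,1/3\}$. Under ETH, it cannot if $\gamma<\min\{a,1/3\}$. With no restriction on $\tau$, the threshold is $1/3$.*

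## 5 Further Discussion

The constant $\tau$ in Theorem 3.1 grows without bound as $q$ approaches 1, although the case $q=1$ has an FPTAS. The two facts are consistent because the hard trees are deep compared with $\tau$. If $\tau\ge n/\epsilon$, then $q^n\ge1-\epsilon$, and the FPTAS for IC already gives a $(1-2\epsilon)$-approximation for IC-N.

Two questions remain open. Our hard instances use carefully chosen edge probabilities, and we do not know whether the lower bounds hold for the weighted cascade probabilities used in the experiments of [4]. When $q$ is part of the input, we also do not know whether the exponent $1/3$ can be attained with a running time of the form $|I|^{O(1)}\exp(\epsilon^{-1/3-o(1)})$.
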